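# Limits of Posterior Sampling by Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for approximate Bayesian learning perturb the labels, the sample weights or the regularizer at random and return the minimizer of the perturbed objective. In Gaussian linear regression this gives an exact posterior sample. We ask whether a suitably designed convex perturbation can do the same, even asymptotically, in any other model. We settle the question for generalized linear models with isotropic Gaussian features, an i.i.d. prior, labels correlated with the linear predictor, and a sample size proportional to the dimension. Such a perturbation exists if and only if both the prior and the likelihood are Gaussian. In every other case, finitely many tests accept a posterior sample with probability tending to one and, on typical data, accept the output of any randomized convex program with exponentially small probability. The objective need not be separable, smooth or strongly convex. A constant error in normalized Wasserstein distance remains even after selecting among exponentially many outputs.

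## 1 Introduction

Uncertainty quantification and exploration call for samples from a posterior distribution, while most learning algorithms are built to minimize an objective. In one model the two tasks coincide. Suppose that $y=X\beta^*+z$ with standard Gaussian $\beta^*$ and $z$, and draw independent copies $\beta_0,z_0$. Then

$$
\hat\beta=\arg\min_b\ \sum_i (y_i+z_{0i}-x_i^Tb)^2+\sum_j(b_j-\beta_{0j})^2 \tag{1}
$$

is an exact posterior sample (Kitanidis, 1995; Oliver et al., 1996; Papandreou and Yuille, 2010).

This identity motivates ensemble sampling (Lu and Van Roy, 2017), randomized priors (Osband et al., 2018), anchored ensembles (Pearce et al., 2020) and reward perturbation in generalized linear bandits (Kveton et al., 2020). The weighted Bayesian bootstrap follows the same plan with random weights (Newton and Raftery, 1994; Newton et al., 2021). Outside the Gaussian model these methods are approximations. The failure of one scheme, however, leaves room for a better one. This raises the following question:

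$$
\textit{For which models can a randomly perturbed convex objective produce posterior samples?}
$$

There is reason for optimism. In high-dimensional log-concave models, a well-designed convex program attains the error of the posterior *mean* (Bean et al., 2013; Advani and Ganguli, 2016; Celentano and Montanari, 2022). Varma and Hassibi (2025) treat all separable convex potentials for interpolation at once. They reduce the program to a proximal map applied to a noisy scalar observation of the signal. They then identify the best map through the score of the Gaussian-smoothed prior, and invert a Moreau envelope to recover the potential.

We apply this approach to sampling. A successful sampler must also reproduce the map determined by the score. Its effective noise, however, must have twice the variance, so it reproduces that map only after an additional Gaussian smoothing. Recovering the potential now requires undoing this smoothing. We show that complex zeros of the smoothed density make this impossible outside the Gaussian model.

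### 1.1 Notation

Lowercase letters denote vectors or scalars, and $X,W,W'$ are matrices. For vectors in either $\mathbb R^n$ or $\mathbb R^m$ we use the **normalized** inner product $\langle a,b\rangle=a^Tb/n$ and norm $\|a\|=\langle a,a\rangle^{1/2}$. Scalar functions act coordinatewise. The variables $S,G,H$ are standard Gaussians, independent unless stated otherwise. The Moreau envelope is $\mathcal M_\psi(x;\lambda)=\inf_t\{\psi(t)+(x-t)^2/(2\lambda)\}$. A sequence of probabilities $p_n$ is *negligible* if $\limsup n^{-1}\log p_n<0$, and *non-negligible* if $n^{-1}\log p_n\to0$.

## 2 Problem Setup

We observe $X\in\mathbb R^{m\times n}$, with rows $x_i^T$, and labels $y\in\mathbb R^m$.

**Assumption 1** (High-dimensional asymptotics). The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$, and $m/n\to\delta\in(0,\infty)$.

**Assumption 2** (Prior). The coordinates of $\beta^*$ are i.i.d. copies of a non-constant random variable $B$ with $\mathbb EB^2=1$. They are independent of $X$.

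**Assumption 3** (Likelihood). Given $X$ and $\beta^*$, the labels are independent, and $y_i$ has density $f(\cdot\mid x_i^T\beta^*)$ with respect to a fixed $\sigma$-finite measure $\nu$. If $Y\sim f(\cdot\mid S)$, then $\mathbb E[S\mid Y]$ is not almost surely zero.

Assumption 3 covers linear regression with any noise density, logistic, probit and Poisson regression, and noiseless sign labels.

**Definition** (Convex sampler). Let $\omega$ be a random seed independent of $(X,\beta^*,y)$. A convex sampler returns

$$
\hat\beta=\arg\min_{b\in\mathbb R^n}F_{\omega,y}(b,Xb), \tag{2}
$$

where $F_{\omega,y}:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{\infty\}$ has closed convex sublevel sets and is jointly measurable in all its arguments. It returns nothing if there is no unique minimizer.

The objective may depend in any way on $n$, the model, the labels and the seed. It sees $X$ through the predictions $Xb$. The class includes the schemes above when they are run with convex losses and penalties. It also includes interpolation of perturbed labels under a random convex potential, which describes mirror descent from a random initialization (Gunasekar et al., 2018).

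We call the model **Gaussian** if $B$ is Gaussian and, for almost every value $y$ of $Y$,

$$
f(y\mid s)=\exp\big(\lambda_0(y)+\lambda_1(y)s-\lambda_2(y)s^2/2\big)\quad\text{for a.e. }s,\qquad\lambda_2(y)\ge0. \tag{3}
$$

### 2.1 Contributions

- **Sharp asymptotics.** If any sequence of convex samplers imitates the posterior with non-negligible probability, then a system of two scalar equations has a solution (Theorem 3.1). The reduction uses a single sublevel set of the objective, so it needs no bound on scale or curvature.
- **Fundamental limits.** The system is solvable only in the Gaussian model. In every other model all convex samplers fail with an exponential probability bound (Theorem 3.2). Reweighting or filtering their outputs does not repair them (Corollary 3.4).
- **Optimal perturbations.** The classification is exact. For orthogonal designs, in contrast, we construct an exact convex sampler for every log-concave prior under Gaussian noise (Proposition 3.5).

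### 2.2 Related Work

Existing guarantees beyond the Gaussian model concern other regimes or weaker goals. Random weighting is first-order correct in fixed dimension (Newton and Raftery, 1994), and a perturbed spike-and-slab lasso matches posterior contraction rates (Nie and Ročková, 2023). On finite spaces, one Gumbel perturbation per configuration gives exact samples, and cheaper perturbations serve as approximations (Papandreou and Yuille, 2011; Hazan and Jaakkola, 2012).

The closest negative results are those of El Karoui and Purdom (2018) and Clarté et al. (2024). They show that standard resampling schemes misestimate uncertainty in the proportional regime. Koriyama et al. (2024) compute the risk of subsampled convex ensembles. These works analyze specified schemes. Bounds for broad classes of convex penalties concern estimation error (Celentano and Montanari, 2022; Varma and Hassibi, 2025; Tan et al., 2026). To our knowledge, no earlier result rules out sampling for all convex perturbations. Ours applies even to strongly log-concave posteriors.

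Several ingredients come from earlier work. Obuchi and Kabashima (2019) and Takahashi (2023) observed that bootstrap averaging smooths the denoiser of message passing with a Gaussian. Applying a Gaussian comparison after conditioning on matrix-vector products follows Celentano (2024). Comparing a sampler's output with the true parameter is the principle of Geweke (2004). The argument about zeros of entire functions is the one behind Cramér's (1936) decomposition theorem.

## 3 Main Results

We first state the scalar system. We then show that a successful sampler must solve it, and determine when that is possible.

### 3.1 System of Non-Linear Equations

For $\tau>0$, let $P_\tau$ be the density of $B+\tau H$. For $\sigma\in(0,1)$, let $f_\sigma(y\mid z)=\mathbb Ef(y\mid z+\sigma G)$. The unknowns are $\tau$, $\sigma$ and two functions $\eta,\zeta$:

$$
\mathbb E\,\eta(v+\tau H)=v+\tau^2\frac{P_\tau'(v)}{P_\tau(v)}, \tag{4a}
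$$

$$
\mathbb E\,\zeta(z+\sigma G,y)=z+\sigma^2\frac{\partial_zf_\sigma(y\mid z)}{f_\sigma(y\mid z)}. \tag{4b}
$$

These must hold for almost every $v,z\in\mathbb R$ and almost every value $y$ of $Y$. With $\mu=1-\sigma^2$, we also require

$$
\mathbb E\,\eta(B+\sqrt2\,\tau H)^2<\infty,\qquad
\mathbb E\,\zeta(\mu S+\sqrt{1-\mu^2}\,G,Y)^2<\infty. \tag{4c}
$$

By Tweedie's formula, the right sides are scalar posterior means. The right side of (4a) has the form of the optimal proximal map of Varma and Hassibi (2025). The expectations on the left are specific to sampling.

### 3.2 Precise Asymptotics

By Assumption 3, we can fix a bounded continuous function $k$ with $\delta\,\mathbb Ek(Y)^2=1$ and $\gamma:=\delta\,\mathbb E[Sk(Y)]>0$. From the data we compute

$$
v=X^Tk(y),\qquad r=Xv-k(y).
$$

Let $\varphi_1(v)=v$, and let $\varphi_2,\varphi_3,\dots$ list the sines and cosines of rational multiples of $v$. Let $\chi_1(y,r)=r$, and let $\chi_2,\chi_3,\dots$ list the sines and cosines of rational linear forms in $(y,r)$.

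Define the set of *plausible* vectors $\mathcal P_N=\mathcal P_N(X,y)$ to consist of those $b$ for which all of the following are smaller than $1/N$ in absolute value:

$$
\begin{gathered}
\|b\|^2-1,\qquad \|Xb\|^2-\delta,\\
\langle b,\varphi_l(v)\rangle-\mathbb E[B\varphi_l(\gamma B+H)]\qquad(l\le N),\\
\langle Xb,\chi_l(y,r)\rangle-\delta\,\mathbb E[S\chi_l(Y,\gamma S+G)]\qquad(l\le N).
\end{gathered} \tag{5}
$$

**Theorem 3.1** (Reduction to the scalar system). *Let Assumptions 1–3 hold.*

*(a) For every fixed $N$, a posterior sample belongs to $\mathcal P_N$ with probability tending to one.*

*(b) There are events $\mathcal T_n$, defined without reference to any sampler, such that $\mathbb P(\mathcal T_n)\to1$ and the following holds. Suppose that along some sequence with $n,N\to\infty$ there are convex samplers for which $\mathbb P(\hat\beta\in\mathcal P_N,\ \mathcal T_n)$ is non-negligible. Then (4) has a solution.*

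The proof is in Appendix B.

### 3.3 Fundamental Limits

**Theorem 3.2** (Only Gaussian models can be sampled). *Let Assumptions 1–3 hold, and suppose the model is not Gaussian. Then (4) has no solution. Consequently, there are $N,n_0$ and $c>0$ such that for all $n\ge n_0$ and every convex sampler,*

$$
\mathbb P(\hat\beta\in\mathcal P_N,\ \mathcal T_n)\le e^{-cn}. \tag{6}
$$

The constants do not depend on the sampler. They come from a compactness argument and are not explicit. The proofs of this theorem and of the remaining results are in Appendix C.

**Remark 3.3** (Ties). For convex $F$, the minimizer of smallest norm is the limit of the minimizers of $F+\epsilon\|b\|^2$ as $\epsilon\downarrow0$. Since $\mathcal P_N$ is open, Fatou's lemma extends (6) to this rule for breaking ties.

One might try to correct a sampler by rejection, importance resampling or an independence Metropolis chain, or to tune it over a grid. Each of these selects one vector from a list of outputs.

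**Corollary 3.4** (Selection does not help). *In the setting of Theorem 3.2, run at most $e^{cn/2}$ convex samplers. Return one of their outputs by any rule, which may use all of $X$ and $y$. Let $\mathcal Q$ be the law of the returned vector given the data, and let $\mathcal Q^*$ be the posterior. There is $c'>0$, independent of the samplers and the rule, such that*

$$
\mathrm{TV}(\mathcal Q,\mathcal Q^*)\xrightarrow{P}1,\qquad
\mathbb P\big(W_1(\mathcal Q,\mathcal Q^*)\ge c'\big)\to1,
$$

*where $W_1$ is the Wasserstein distance for the normalized norm.*

In Euclidean units the error is of order $\sqrt n$, the same order as the length of $\beta^*$.

### 3.4 Optimal Perturbations

**Proposition 3.5** (Exact samplers).

*(a) In a Gaussian model there is a convex sampler whose output is an exact posterior sample.*

*(b) In place of Assumption 1, suppose $X^TX=I$. Let $y=X\beta^*+z$ with $z\sim\mathcal N(0,\sigma_0^2I)$, and let $B$ have a log-concave density. Let $T_u(v)$ be the $u$-quantile of $B$ given $B+\sigma_0H=v$, and set*

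$$
M_u(v)=\sigma_0^{-2}\int_0^v(t-T_u(t))\,dt,\qquad
\psi_u=-\mathcal M_{-M_u}(\,\cdot\,;\sigma_0^2).
$$

*Each $\psi_u$ is convex. For independent uniform $\omega_j\in(0,1)$, the minimizer of*

$$
\frac1{2\sigma_0^2}\sum_i(y_i-x_i^Tb)^2+\sum_j\psi_{\omega_j}(b_j)
$$

*is an exact posterior sample.*

Part (a) is the classical identity (1) with general coefficients. Together with Corollary 3.4 it answers our question: **under Assumptions 1–3, convex samplers can achieve vanishing normalized Wasserstein error if and only if the model is Gaussian.** Part (b) shows that the obstruction depends on the interaction between coordinates. Without that interaction, inverting the Moreau envelope is enough.

## 4 Special Cases

**Rademacher prior.** The right side of (4a) is $\tanh(v/\tau^2)$, which has a pole at $i\pi\tau^2/2$. The left side extends to an entire function, so the two cannot agree.

**Laplace prior.** With Gaussian noise, this is the Bayesian lasso. Proposition 3.5(b) samples it exactly under an orthogonal design. Under a Gaussian design, at every ratio $\delta$, no choice of random weights, random centers or other convex perturbation achieves vanishing error.

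**Logistic regression with a Gaussian prior.** Equation (4a) has a linear solution, but the likelihood is not of the form (3), so (4b) has none. The posterior is strongly log-concave and still cannot be sampled by (2).

## 5 Deep Neural Networks

Ensembles of linearized networks, and ensembles that retrain only the last layer, have the form (2) when the loss and penalty are convex. Our theorem applies to them when the features are modeled as isotropic Gaussian. In that model, the Bayesian interpretation available for squared loss does not extend to binary classification under any convex perturbation.

We prove nothing about general feature distributions or nonconvex training. Convexity cannot simply be dropped, because for a finitely supported prior the Gumbel construction gives an exact nonconvex sampler of the form (2). Some restriction on the use of $X$ is also necessary. An objective with unrestricted access to $X$ could be the squared distance to a posterior sample.

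## 6 Conclusion

We have classified the high-dimensional models of Section 2 in which a random convex program can sample the posterior. They are exactly the Gaussian ones. Explicit values for the smallest achievable error, and extensions to correlated features, remain open.

## Appendix A. Useful Facts

### A.1 Gaussian comparison

**Proposition A.1** (Gordon, 1988; Thrampoulidis et al., 2015). *Let $C$ be a compact subset of a Euclidean space, $A$ a linear map into $\mathbb R^n$, and $e$ an affine map into $\mathbb R^M$. Let $W\in\mathbb R^{M\times n}$ have i.i.d. $\mathcal N(0,1/n)$ entries, and let $g,h$ be independent standard Gaussian vectors. With norms normalized by $n$, put*

$$
\mathrm{PO}=\{\exists z\in C:\ WAz+e(z)=0\},\qquad
\mathrm{AO}=\big\{\exists z\in C:\ \big\|\,\|Az\|g+e(z)\big\|\le\langle h,Az\rangle\big\}.
$$

*Then (i) $\mathbb P(\mathrm{PO})\le2\mathbb P(\mathrm{AO})$, and (ii) if $C$ is convex, $\mathbb P(\mathrm{PO}^c)\le2\mathbb P(\mathrm{AO}^c)$.*

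These are the two halves of the convex Gaussian min-max theorem for $\min_{z\in C}\max_{u^Tu\le1}u^T(WAz+e(z))$. The form in which only part of $z$ multiplies $W$ appears in Miolane and Montanari (2021).

### A.2 Concentration

Call a sequence of sets $\mathcal A_n\subset\mathbb R^{n+m}$ *tame* if

$$
\lim_{K\to\infty}\limsup_n\sup_{x\in\mathcal A_n}\frac1n\sum_ix_i^2\,1\{|x_i|>K\}=0.
$$

**Proposition A.2** (Blowing up). *Let $x\in\mathbb R^{n+m}$ have independent coordinates. Let $g\in\mathbb R^m$ and $h\in\mathbb R^n$ be standard Gaussian, with $x,g,h$ independent. Let $\mathcal A,\mathcal A'$ be tame. Suppose $\Phi(x,g,h)$ is Lipschitz, uniformly in $n$, where $x\in\mathcal A\cup\mathcal A'$, $\|g\|\le2\sqrt\delta$ and $\|h\|\le2$. If $\mathbb P(x\in\mathcal A,\Phi\ge a)$ is non-negligible, then $\mathbb P(x\in\mathcal A',\Phi\le a-\epsilon)$ is negligible for every $\epsilon>0$.*

*Proof.* Fix $\epsilon'>0$. For small $\kappa$ and large $n$, any $\kappa n$ coordinates of a vector in $\mathcal A\cup\mathcal A'$ have norm at most $\epsilon'$. Outside a negligible event, $g$ and $h$ have this property and satisfy the stated norm bounds, by chi-square tails and a union bound. Remove that event.

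If $\epsilon'$ is small, the Lipschitz bound puts the two remaining events at Hamming distance at least $\kappa n$. Under a product measure on $L$ coordinates, the probabilities of two events at Hamming distance $D$ have product at most $e^{-D^2/L}$ (Marton, 1986). The claim follows. ∎

### A.3 Smoothed posterior means

**Proposition A.3.** *Let $\Lambda$ be a nonzero measure on $\mathbb R$ with $\int e^{-\kappa s^2/2}\Lambda(ds)<\infty$ for some $0\le\kappa<\sigma^{-2}$. Let $P$ be its convolution with the $\mathcal N(0,\sigma^2)$ density. Suppose $\mathbb E\eta(T+\sigma'G)^2<\infty$ for some $T$ independent of $G$ and some $\sigma'\ge\sigma$. If*

$$
\mathbb E\eta(z+\sigma G)=z+\sigma^2P'(z)/P(z)\quad\text{for a.e. }z,
$$

*then $\Lambda$ is supported on one point or has a density that is the exponential of a polynomial of degree at most two.*

*Proof.* The density of $T+\sigma'G$ is at least $c\exp(-(|x|+K)^2/(2\sigma^2))$ for some $c,K>0$. By Cauchy–Schwarz, the integral

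$$
\bar\eta(z)=(2\pi\sigma^2)^{-1/2}\int\eta(x)e^{-(z-x)^2/(2\sigma^2)}dx
$$

converges locally uniformly for $z\in\mathbb C$. Hence $\bar\eta$ is entire. The condition on $\Lambda$ makes $P$ entire, with $|P(z)|\le Ce^{C|z|^2}$.

The identity $\sigma^2P'(z)=(\bar\eta(z)-z)P(z)$ therefore holds on $\mathbb C$. At a zero of $P$, the left side would vanish to a lower order than the right side. So $P$ has no zeros. By Hadamard's factorization theorem, it is the exponential of a polynomial of degree at most two.

The Laplace transform of $e^{-s^2/(2\sigma^2)}\Lambda(ds)$ at $z/\sigma^2$ is a constant times $e^{z^2/(2\sigma^2)}P(z)$. This measure is therefore a multiple of a Gaussian law or of a point mass. ∎

### A.4 A perturbation that preserves the model

This construction will exclude exact recovery. Let $\pi_y(s)\propto f(y\mid s)e^{-s^2/2}$ be the density of $S$ given $Y=y$. Let $B''$ be an independent copy of $B$. Define $B'$ to be $\max(B,B'')$ if $H>K$, $\min(B,B'')$ if $H<-K$, and $B$ otherwise. Then $B'$ has the law of $B$. Put

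$$
B_t=(1-t)B+tB',\qquad\mu_t=\mathbb E[BB_t],\qquad\alpha_t^2=\mathbb E(B_t-\mu_tB)^2,
$$

$$
J(s,y)=\mathbb E\Big[G^2\Big(1-\frac{\pi_y(s+\alpha_tG)}{\pi_y(s)}\Big)_+\Big].
$$

**Proposition A.4.** *There are $K>0$ and $t\in(0,1)$ such that*

$$
\epsilon_0:=\mathbb E[HB_t]-\sqrt\delta\,(1-\mu_t)-\alpha_t\sqrt{\delta\,\mathbb EJ(S,Y)}>0.
$$

*Proof.* Direct computation gives

$$
\mathbb E[HB_t]=t\,\mathbb E[H1_{H>K}]\,\mathbb E|B-B''|,\qquad
1-\mu_t=t\,\mathbb P(H>K)\operatorname{Var}B,\qquad\alpha_t=t\alpha_1.
$$

For large $K$, the first two terms of $\epsilon_0$ sum to a positive multiple of $t$. Also,

$$
\mathbb EJ(S,Y)=\mathbb E\big[G^2\,\mathrm{TV}(\pi_Y,\pi_Y(\cdot+\alpha_tG))\big]\to0\quad\text{as }t\to0,
$$

by continuity of translation in $L^1$ and dominated convergence. The third term is thus $o(t)$. ∎

We fix these choices of $K$, $t$ and $J$.

## Appendix B. Precise Asymptotics

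### B.1 Typical data and proof of Theorem 3.1(a)

Write $\theta=\beta^*$, $s=X\theta$ and $k=k(y)$. Regard $\pi_y$ as a point in the space of probability measures on $\mathbb R$ with the weak topology. Let $\mathcal T=\mathcal T_n$ be the event that:

- the empirical laws of $\theta_j$ and $(y_i,\pi_{y_i},s_i)$ are within Prokhorov distance $\epsilon_n$ of the laws of $B$ and $(Y,\pi_Y,S)$;
- $\|\theta\|^2$, $\|s\|^2$ and $m^{-1}\sum_iJ(s_i,y_i)$ are within $\epsilon_n$ of $1$, $\delta$ and $\mathbb EJ(S,Y)$.

Given $\theta$, the pairs $(s_i,y_i)$ are i.i.d., and their law tends to that of $(S,Y)$ in total variation as $\|\theta\|\to1$. The law of large numbers gives $\mathbb P(\mathcal T)\to1$ if $\epsilon_n\to0$ slowly enough. On $\mathcal T$, the vector $(\theta,s)$ lies in a tame set.

Define $\mu(b)=\langle\theta,b\rangle/\|\theta\|^2$, $\Pi_1b=b-\mu(b)\theta$ and $\alpha(b)=\|\Pi_1b\|$. Gaussian conditioning gives

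$$
Xb=\mu(b)s+W\Pi_1b, \tag{7}
$$

where $W$ has i.i.d. $\mathcal N(0,1/n)$ entries and is independent of $(\theta,s,y)$.

Next set $\hat k=k/\|k\|$, $h_1=W^T\hat k$ and $\hat h=\Pi_1h_1/\|\Pi_1h_1\|$. Let $\Pi_0$ project onto $k^\perp$, and let $\Pi_2$ project onto $\{\theta,\hat h\}^\perp$. Conditioning on $W^T\hat k$ and then on $W\hat h$ gives

$$
Xb=\mu(b)s+\langle h_1,\Pi_1b\rangle\hat k+\Pi_0\big(\langle\hat h,b\rangle g_1+W'\Pi_2b\big). \tag{8}
$$

Here $h_1,g_1$ are standard Gaussian vectors and $W'$ is a copy of $W$. They are independent of each other and of $(\theta,s,y)$.

Since $v=\langle s,k\rangle\theta/\|\theta\|^2+\|k\|\Pi_1h_1$, we have $\Pi_2v=0$. Thus $v$ and $r$ do not depend on $W'$. On $\mathcal T$,

$$
\hat h=h_1+o(1),\qquad v=\gamma\theta+h_1+o(1),\qquad r=\gamma s+g_1+o(1). \tag{9}
$$

An error is written $o(1)$ if, for every $\epsilon>0$, it exceeds $\epsilon$ only on a negligible part of the event under consideration. In this sense, Hoeffding's inequality and chi-square tails also give the following on $\mathcal T$. When finitely many independent Gaussian vectors are adjoined to $\theta$ or to $(y,\pi_y,s)$, the joint empirical laws converge to the corresponding product laws. So do the second moments of $\theta$, $s$ and the Gaussian vectors.

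Combining this with (9) shows that $\theta\in\mathcal P_N$ with probability tending to one. If $\beta'$ is a posterior sample, then $(X,y,\beta')$ has the law of $(X,y,\theta)$. This proves (a). ∎

### B.2 Proof of Theorem 3.1(b)

We pass to subsequences freely.

**Step 1: A single convex set.** Fix a value of $\omega$ for each $n$ such that $E=\{\hat\beta\in\mathcal P_N\}\cap\mathcal T$ has non-negligible probability.

Replace the conditional law $\mathcal N(0,\|\theta\|^2I)$ of $s$ by $\mathcal N(0,I)$, keeping (7) and the law of $y$ given $s$. The density ratio is $e^{o(n)}$ on $\mathcal T$, so $E$ remains non-negligible.

On $E$ we have $|\mu(\hat\beta)|\le1+o(1)$. By the pigeonhole principle, we may restrict $E$ so that $\mu(\hat\beta)$ lies in a closed interval $I_n$ of length $1/n$, with $I_n\to\mu\in[-1,1]$.

Finally, fix $y$ so that $E$ has non-negligible conditional probability. All probabilities below are conditional on this $y$. The coordinates of $(\theta,s)$ are now independent, with $\theta_j\sim B$ and $s_i\sim\pi_{y_i}$.

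Let $t_*$ be a median of the optimal value of (2), conditional on $E$. Define the non-random compact convex set

$$
C=\{(b,p):F(b,p)\le t_*,\ \|b\|\le2,\ \|p\|\le2\sqrt\delta\}.
$$

Each of the following events has probability at least $\mathbb P(E)/2$:

- **(E1)** $\mathcal T$ holds, and $C$ contains at most one point of the form $(b,Xb)$.
- **(E2)** $\mathcal T$ holds, and $C$ contains a point $(b,Xb)$ with $b\in\mathcal P_N$ and $\mu(b)\in I_n$.

Indeed, on $E$ the minimizer is unique. So (E1) holds when the optimal value is at least $t_*$, and (E2) holds when it is at most $t_*$.

**Step 2: The auxiliary problem has no slack.** For $z=(b,p)$, define

$$
\Gamma(z;g,h)=\|\mu(b)s+\alpha(b)g-p\|-\langle h,\Pi_1b\rangle.
$$

Let $g,h$ be any independent standard Gaussian vectors that are independent of $(\theta,s)$. We claim that

$$
\min_{z\in C}\Gamma(z;g,h)\ge-o(1)\quad\text{on }\mathcal T. \tag{10}
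$$

Append an independent row $\xi^T$ to $W$, and add the equation $\xi^T\Pi_1b=1$ to $Xb=p$. On (E1), the enlarged system almost surely has no solution in $C$. Apply Proposition A.1(ii) conditionally on $(\theta,s)$. With non-negligible probability, $\mathcal T$ holds and

$$
\min_C\Gamma\ge-(2|g_0|+1)/\sqrt n,
$$

where $g_0$ is the additional Gaussian coordinate. Hence $\mathbb P(\mathcal T,\ \min_C\Gamma\ge-\epsilon)$ is non-negligible for every $\epsilon>0$. The function $\min_C\Gamma$ is Lipschitz in $(\theta,s,g,h)$ when these vectors are bounded and $\|\theta\|\ge1/2$. Proposition A.2 gives (10).

**Step 3: The overlap satisfies $\mu<1$.** Suppose $\mu=1$. The point in (E2) then has $b=\theta+o(1)$. Also $Xb=s+o(1)$, since the operator norm of $W$ is bounded outside a negligible event. Apply Proposition A.2 to minus the distance from $C$. For every tame $\mathcal A'$ and every $\epsilon>0$,

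$$
\mathbb P\big((\theta,s)\in\mathcal A',\ \operatorname{dist}((\theta,s),C)\ge\epsilon\big)\ \text{is negligible}. \tag{11}
$$

Construct $\theta'$ from $\theta$, $h$ and an independent copy of $\theta$, coordinatewise as in Section A.4. Construct $s_i'$ by one Metropolis step from $s_i$, with proposal $s_i+\alpha_tg_i$ and target $\pi_{y_i}$. Both $(\theta,s')$ and $(\theta',s')$ have the law of $(\theta,s)$.

Put $z=((1-t)\theta+t\theta',s')$. Let $g_{\rm rej}$ be $g$ restricted to the rejected proposals, so that $s'=s+\alpha_t(g-g_{\rm rej})$. Given $s$, the mean of $\|g_{\rm rej}\|^2$ is $n^{-1}\sum_iJ(s_i,y_i)$ and its variance is $O(1/n)$.

By the law of large numbers, the following hold with conditional probability tending to one given $\mathcal T$. Both new pairs lie in a tame set, and

$$
\Gamma(z;g,h)\le(1-\mu_t)\|s\|+\alpha_t\|g_{\rm rej}\|-\mathbb E[HB_t]+\epsilon_0/4\le-\epsilon_0/2.
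$$

This event is non-negligible. By (11) and convexity, $z$ is within $o(1)$ of $C$ on it. Since $\Gamma$ is Lipschitz in $z$, this contradicts (10).

**Step 4: A plausible point in the auxiliary problem.** Condition on $(\theta,s,h_1,g_1)$. Let $D$ be the compact set of $(b,p)\in C$ such that:

- $\mu(b)\in I_n$;
- the tests (5) hold with non-strict inequalities and with $p$ in place of $Xb$;
- $\langle\hat k,p-\mu(b)s\rangle=\langle h_1,\Pi_1b\rangle$.

By (8), the point in (E2) belongs to $D$. Apply Proposition A.1(i) to $\Pi_0W'$, viewed as a map into $k^\perp$. It introduces fresh Gaussian vectors $g_2,h_2$. With non-negligible probability, $\mathcal T$ holds and some $z=(b,p)\in D$ satisfies

$$
\|\Pi_0w\|\le\langle h_2,\Pi_2b\rangle,\qquad
w:=\mu(b)s+\langle\hat h,b\rangle g_1+\|\Pi_2b\|g_2-p. \tag{12}
$$

The norm $\|w\|$ is bounded outside a negligible event. A second pigeonhole argument lets us assume that $\|w\|\to\rho$ for a constant $\rho$. We work on this event from now on.

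The tests give $\|b\|^2\to1$ and $\langle b,v\rangle\to\gamma$. By (9),

$$
\alpha(b)\to\alpha:=\sqrt{1-\mu^2},\qquad\langle\hat h,b\rangle\to a:=\gamma(1-\mu)>0.
$$

Hence $\alpha\ge a>0$, and in particular $\mu>-1$. The last condition defining $D$ gives $\langle\hat k,w\rangle\to-a$. So $\rho\ge a$ and $\|\Pi_0w\|\to\sqrt{\rho^2-a^2}$. Define the independent standard Gaussian vectors

$$
g=\frac{ag_1+\sqrt{\alpha^2-a^2}\,g_2}{\alpha},\quad
g^\perp=\frac{\sqrt{\alpha^2-a^2}\,g_1-ag_2}{\alpha},\quad
h=\frac{ah_1+\sqrt{\rho^2-a^2}\,h_2}{\rho},
$$

and put $q=\mu s+\alpha g$. Then $w=q-p+o(1)$, and (12) gives

$$
\langle h,\Pi_1b\rangle\ge\rho-o(1),\qquad\text{so}\qquad\Gamma(z;g,h)\le o(1). \tag{13}
$$

**Step 5: The effective noise doubles.** For each rational $\vartheta$, apply (10) with $g_\vartheta=g\cos\vartheta+g^\perp\sin\vartheta$. With (13), this gives

$$
\|w+\alpha(g_\vartheta-g)\|\ge\|w\|-o(1).
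$$

Thus $2\alpha\vartheta\langle w,g^\perp\rangle+O(\vartheta^2)\ge-o(1)$. Taking small $\vartheta$ of both signs shows that $\langle w,g^\perp\rangle\to0$. Writing $d_n=\langle w,g\rangle/\alpha$, we obtain $\langle w,g_1\rangle=ad_n+o(1)$.

The test $\chi_1$ gives $\langle p,r\rangle\to\delta\gamma$. By (9), $\langle q,r\rangle\to\delta(\gamma\mu+a)=\delta\gamma$. Therefore $\langle w,\gamma s+g_1\rangle\to0$, that is,

$$
\langle w,s\rangle=-(1-\mu)d_n+o(1). \tag{14}
$$

Both $\|p\|^2$ and $\|q\|^2$ tend to $\delta$, so

$$
\|w\|^2=2\langle w,q\rangle+o(1)=2\big(\alpha^2-\mu(1-\mu)\big)d_n+o(1)=2(1-\mu)d_n+o(1).
$$

It follows that $d_n\to d:=\rho^2/(2(1-\mu))>0$. Set $\tau^2=(1-\mu)/d$ and $u=\theta+(\rho/d)h$. Then

$$
\operatorname{Var}(u_j-\theta_j)=2\tau^2,\qquad\operatorname{Cov}(u_j-\theta_j,h_{1j})=a/d=\gamma\tau^2. \tag{15}
$$

**Step 6: The point is a projection.** By (10) and (13), $z$ minimizes $\Gamma(\cdot;g,h)$ over $C$ up to $o(1)$. Since $\alpha,\rho>0$, the second derivative of $\Gamma$ is bounded on a ball of fixed radius about $z$. Moving a small fixed fraction of the way toward $z'\in C$, and then letting that fraction tend to zero, gives

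$$
\langle\nabla\Gamma(z),z'-z\rangle\ge-o(1)\quad\text{uniformly in }z'\in C.
$$

Using (14), the gradient for the normalized inner product satisfies

$$
\rho\nabla_b\Gamma=\langle w,s\rangle\theta+d(b-\mu\theta)-\rho h+o(1)=d(b-u)+o(1),\qquad
\rho\nabla_p\Gamma=p-q+o(1).
$$

Let $(b^\sharp,p^\sharp)$ minimize $d\|b'-u\|^2+\|p'-q\|^2$ over $(b',p')\in C$. Adding its optimality inequality to the one above gives

$$
d\|b-b^\sharp\|^2+\|p-p^\sharp\|^2=o(1). \tag{16}
$$

Because $C$ is non-random, $(b^\sharp,p^\sharp)$ is a function of $(u,q)$ alone.

**Step 7: Passage to the limit.** Let $(B,H_1,U)$ have the law of $(\theta_j,h_{1j},u_j)$. Let $(Y,S,G_1,Q)$ be the scalar counterpart of $(y_i,s_i,g_{1i},q_i)$.

Let $\varphi(B,H_1)$ and $\chi(Y,S,G_1)$ range over sines and cosines of rational linear forms. Put $\bar\varphi(U)=\mathbb E[\varphi\mid U]$ and $\bar\chi(Y,Q)=\mathbb E[\chi\mid Y,Q]$. By Bayes' formula, these are bounded continuous functions of $U$ and of $(Y,\pi_Y,Q)$, respectively.

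Given $(u,q)$, the coordinate blocks $(\theta_j,h_{1j})$ and $(s_i,g_{1i})$ remain independent, while $b^\sharp,p^\sharp$ are fixed and of bounded norm. Hoeffding's inequality gives

$$
\langle b^\sharp,\varphi(\theta,h_1)-\bar\varphi(u)\rangle=o(1),\qquad
\langle p^\sharp,\chi(y,s,g_1)-\bar\chi(y,q)\rangle=o(1). \tag{17}
$$

Our event is non-negligible, and only countably many negligible exceptions have appeared. By a diagonal argument, we can choose one outcome for each $n$ along which all the stated errors tend to zero.

Adjoin $b^\sharp_j$ and $p^\sharp_i$ to the respective empirical laws and take weak subsequential limits. This produces square-integrable variables $\mathsf b,\mathsf p$. The inner products in (5) and (17), and $\langle\theta,b^\sharp\rangle$, pass to the limit, because one factor is bounded in $L^2$ and the square of the other is uniformly integrable.

Define $\eta(U)=\mathbb E[\mathsf b\mid U]$ and $\zeta(Q,Y)=\mathbb E[\mathsf p\mid Q,Y]$. These satisfy (4c). By (17) and uniqueness of Fourier transforms,

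$$
\mathbb E[\mathsf b-\eta(U)\mid B,H_1]=0,\qquad\mathbb E[\mathsf p-\zeta(Q,Y)\mid Y,S,G_1]=0.
$$

In particular, $\mu=\mathbb E[B\eta(U)]$. Since $N\to\infty$, the tests (5), together with (9) and (16), give for all real $t,t'$

$$
\mathbb E\big[(\eta(U)-B)e^{it(\gamma B+H_1)}\big]=0, \tag{18}
$$

$$
\mathbb E\big[(\zeta(Q,Y)-S)e^{it(\gamma S+G_1)+it'Y}\big]=0. \tag{19}
$$

**Step 8: The scalar equations.** An independent Gaussian term may be added to or removed from the exponent in (18) or (19), because its characteristic function never vanishes.

By (15), $\gamma B+H_1$ equals $\gamma(B+U)/2$ plus a Gaussian independent of $(B,U)$. So (18) holds with $(B+U)/2$ in the exponent. Realize the law of $(B,U)$ as

$$
V=B+\tau H',\qquad U=V+\tau H'',
$$

with independent standard Gaussians $H',H''$. Then $V$ is $(B+U)/2$ plus a Gaussian independent of $(B,U)$. Hence (18) also holds with $V$ in the exponent, and

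$$
\mathbb E[\eta(V+\tau H'')\mid V]=\mathbb E[B\mid V].
$$

By Tweedie's formula, this is (4a). It also gives $\mu=\mathbb E\big[\mathbb E[B\mid V]^2\big]>0$.

Next, $\gamma S+G_1$ has covariance $\gamma$ with both $S$ and $Q$, because $\gamma\mu+a=\gamma$. It therefore equals $\gamma(S+Q)/(1+\mu)$ plus a Gaussian independent of $(S,Q,Y)$. Since $0<\mu<1$, we can put $\sigma^2=1-\mu$ and realize the law of $(S,Q,Y)$ as

$$
Z\sim\mathcal N(0,\mu),\qquad S=Z+\sigma G',\qquad Q=Z+\sigma G'',\qquad Y\sim f(\cdot\mid S),
$$

with $Z,G',G''$ independent. Here $Z$ is $\mu(S+Q)/(1+\mu)$ plus a Gaussian independent of $(S,Q,Y)$. Thus (19) holds with $Z$ in the exponent, and

$$
\mathbb E[\zeta(Z+\sigma G'',Y)\mid Y,Z]=\mathbb E[S\mid Y,Z]=Z+\sigma^2\,\partial_z\log f_\sigma(Y\mid Z).
$$

The variable $G''$ is independent of $(Y,Z)$, and $Z$ has a positive density given $Y$. This is (4b). ∎

## Appendix C. Fundamental Limits

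### C.1 Proof of Theorem 3.2

Suppose (4) has a solution. Apply Proposition A.3 to (4a), with $\Lambda$ the law of $B$, $\kappa=0$ and smoothing scale $\tau$. Since $B$ is not constant, it is Gaussian.

For almost every value $y$ of $Y$, we have $0<\int e^{-s^2/2}f(y\mid s)\,ds<\infty$. Also, $\zeta(\cdot,y)$ is square integrable under the conditional law of $\mu S+\sqrt{1-\mu^2}\,G$, and $1-\mu^2\ge\sigma^2$. Apply Proposition A.3 to (4b), with $\Lambda(ds)=f(y\mid s)\,ds$ and $\kappa=1<\sigma^{-2}$. This gives the exponential form in (3).

If $\lambda_2<0$ on a set of positive measure, Fatou's lemma gives $\int f(y\mid s)\,\nu(dy)\to\infty$ as $s\to\infty$ outside a null set. That integral equals one. So $\lambda_2\ge0$ almost everywhere, and the model is Gaussian.

Now let the model be non-Gaussian, and suppose no constants satisfy (6). For each $l$ there are then $n_l\ge l$ and a convex sampler with

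$$
\mathbb P(\hat\beta\in\mathcal P_l,\ \mathcal T_{n_l})>e^{-n_l/l}.
$$

Theorem 3.1(b) produces a solution of (4), a contradiction. ∎

### C.2 Proof of Corollary 3.4

By (6) and a union bound, the probability that any candidate lies in $\mathcal P_N$ is at most $\mathbb P(\mathcal T_n^c)+e^{-cn/2}$. Hence $\mathcal Q(\mathcal P_N)\to0$ in probability. By Theorem 3.1(a), $\mathcal Q^*(\mathcal P_{2N})\to1$ in probability. Since $\mathcal P_{2N}\subset\mathcal P_N$, the total variation distance tends to one.

With probability tending to one, the operator norm of $X$ is at most $2+\sqrt\delta$. On that event the finitely many statistics defining $\mathcal P_N$ are Lipschitz in $b$ on bounded sets, uniformly in $n$. Thus $\mathcal P_{2N}$ is at distance at least some $2c'>0$ from the complement of $\mathcal P_N$. Every coupling of $\mathcal Q$ and $\mathcal Q^*$ moves mass $1-o_P(1)$ by at least this distance. ∎

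### C.3 Proof of Proposition 3.5

(a) Let $s_B^2=\operatorname{Var}B$. Draw $\xi$ from the prior and $\varepsilon\sim\mathcal N(0,I_m)$, and take

$$
F(b,p)=\sum_j\frac{(b_j-\xi_j)^2}{2s_B^2}+\sum_i\Big(\frac{\lambda_2(y_i)}2p_i^2-\big(\lambda_1(y_i)+\sqrt{\lambda_2(y_i)}\,\varepsilon_i\big)p_i\Big).
$$

Put $A=s_B^{-2}I+X^T\operatorname{diag}(\lambda_2(y))X$. Given the data, the minimizer is Gaussian with mean $A^{-1}(s_B^{-2}\mathbb E\xi+X^T\lambda_1(y))$ and covariance $A^{-1}AA^{-1}=A^{-1}$. These are the mean and covariance of the Gaussian posterior.

(b) Let $P_B$ be the prior density and $v=X^Ty$. The posterior is the product of the densities proportional to $P_B(b)e^{-(v_j-b)^2/(2\sigma_0^2)}$. This family has a monotone likelihood ratio in $v_j$, so $T_u$ is nondecreasing.

The residual $e=v_j-b$ has density proportional to $P_B(v_j-e)e^{-e^2/(2\sigma_0^2)}$. By log-concavity, this family also has a monotone likelihood ratio. So its $(1-u)$-quantile $v_j-T_u(v_j)$ is nondecreasing.

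It follows that $M_u$ is convex with a $\sigma_0^{-2}$-Lipschitz derivative. Hence $R(t)=t^2/2-\sigma_0^2M_u(t)$ is convex with the 1-Lipschitz derivative $T_u$, and its conjugate $R^*$ is 1-strongly convex. Expanding the definition of $\psi_u$ gives

$$
\sigma_0^2\psi_u(b)=R^*(b)-b^2/2,
$$

which is closed and convex. Since $X^TX=I$, the objective separates. Its $j$th coordinate minimizes $R^*(b)-v_jb$ with $u=\omega_j$, and so equals $T_{\omega_j}(v_j)$. These coordinates are independent and have the posterior marginals. ∎
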